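# EXPLAINING DEPARTURES FROM BIPROPORTIONALITY BY AGGREGATION

Claude

*Autonomous unpublished manuscript*

## 1. ECONOMIC BACKGROUND

EVERY ROW AND COLUMN of a published input-output table stands for many products or industries. The biproportional, or RAS, model studied by Bacharach [2] supposes that a matrix $A$ changes over time into $\hat rA\hat s$, where a hat turns a vector into a diagonal matrix. The model is fitted to the published table, although its rationale, uniform substitution and fabrication effects, concerns the individual products and industries. In discussing the Belgian tests of Paelinck and Waelbroeck [13], Bacharach accordingly separates errors that tell against the model from errors that seem due to over-aggregation. He also suspects the fitted column multipliers of absorbing errors of both kinds. We ask which errors *can* be due to aggregation. Is there a sequence of tables that could not have come from aggregating exactly biproportional matrices?

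Without some restriction the question is empty. For large $\theta$, any two positive tables can be written as $Y^++Y^-$ and $\theta Y^++\theta^{-1}Y^-$ with $Y^+,Y^-$ positive. It is therefore enough to cut each row in two and let one part grow while the other shrinks. But this is merely a change of product mix, and we shall forbid it: *every subsector is to keep a constant share of its sector's row or column sum.* When input coefficients are fixed, a constant mix of outputs is a classical condition under which aggregation does no harm (see Theil [17]). In the biproportional model, too, a constant mix removes the bias to first order, as Section 2 shows.

It turns out that even then almost nothing survives aggregation.

- Every finite sequence of positive tables, normalized to total one and having distinct margins, is exactly the aggregate of positive biproportional matrices with a constant mix (Corollary 1).
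- If the sector means of the true multipliers are specified as well, there is just one restriction for each ordered pair of dates. It is an inequality, necessary in its weak form and, for positive tables, sufficient in its strict form (Theorems 1 and 3).
- Every rule for estimating a table from its margins, if continuous on a compact set of margins, is uniformly approximated at the positive margins in that set by an aggregated biproportional rule (Theorem 4).

What the data do restrict is the number of subsectors. For two tables with elements bounded away from zero, the number needed is of exactly the order of the largest change in a cell divided by the change in the margins (Theorems 2 and 5).

That RAS estimates need not add up consistently is known from practice. Holý and Šafr [9] give numerical evidence, and [10] surveys the method. I know of no earlier determination of what the aggregates can be. The answer is of the same kind as that of Sonnenschein [16], Mantel [11] and Debreu [5] for market excess demand, though here the micro units have no freedom of functional form.

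The closest models are those of discrete choice and matching. Subdividing the rows alone gives the mixed logit model, whose flexibility within the class of random utility models was shown by McFadden and Train [12]. By Theorem 2 this still leaves strong restrictions. Galichon and Salanié [7] show that when hidden characteristics enter *separably*, so that those of the two sides do not interact, the aggregate matching minimizes a convex function made up of row terms and column terms. Gualdani and Sinha [8] show that in that model a single market says nothing about the systematic surplus if the hidden distributions are unrestricted. Here one hidden structure must serve for many margins at once. Our Lemma shows that, without separability, the function minimized can be arbitrarily close to negative entropy plus any Lipschitz convex function.

Three devices are borrowed. Building a convex function from finite data as a maximum of linear ones follows Afriat [1]. Obtaining convexity by adding a large fixed convex function follows Mantel [11]. Averaging over a large lattice box is Følner's device [6], and its use here was suggested by the way a boundary fixes the average slope of a tiling [3].

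## 2. REFINEMENTS AND THE TABLES THEY GENERATE

This section fixes the model and collects some elementary properties of it.

A *table* is a nonnegative $m\times n$ matrix $X$ whose elements sum to one. Nothing is lost by this normalization, since a common factor can be absorbed in the multipliers. The *margins* of $X$ are its row and column sums $w=(u,v)$. We write $|Y|$ for the sum of the absolute values of the elements of a matrix or vector, $H\cdot Y$ for $\sum h_{ij}y_{ij}$, and $E_{ij}$ for the matrix with a one in cell $(i,j)$ and zeros elsewhere.

Let $D(X,Y)=\sum x\log(x/y)$, summed over cells, with $0\log 0=0$. We use three standard facts [4]. Merging cells does not increase $D$. If $X,Y$ are nonnegative arrays and $|X|=1$, then

$$D(X,Y)\ge-\log|Y|. \tag{1}$$

If also $|Y|=1$ and $Y>0$, then

$$\tfrac12|X-Y|^2\le D(X,Y)\le\sum (x-y)^2/y. \tag{2}$$

DEFINITION. A *refinement* divides each row sector $i$ into finitely many subsectors $p\in i$, and each column sector $j$ into finitely many subsectors $q\in j$. It assigns them positive shares $\alpha_p,\beta_q$, summing to one in each sector, and it specifies a nonnegative matrix $A=(a_{pq})$. It is *regular* if $A>0$ and all the shares are equal.

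DEFINITION. Let $X$ be a table with positive margins $(u,v)$. A refinement *generates* $(X,R,S)$ if there are positive vectors $r,s$ such that $B=\hat rA\hat s$ satisfies

$$\sum_q b_{pq}=\alpha_pu_i\quad(p\in i),\qquad \sum_p b_{pq}=\beta_qv_j\quad(q\in j), \tag{3}$$

$$x_{ij}=\sum_{p\in i,\,q\in j}b_{pq},\qquad R_i=\prod_{p\in i}r_p^{\alpha_p},\qquad S_j=\prod_{q\in j}s_q^{\beta_q}. \tag{4}$$

It generates $X$ if it generates $(X,R,S)$ for some $R,S$. It *explains* a list of tables, or of triples, if it generates every member of the list.

Condition (3) is the constant mix, and we call $R,S$ the *mean multipliers*. They may be replaced by $\lambda R,S/\lambda$ for any $\lambda>0$, so all that matters is the matrix $C$ with $c_{ij}=\log R_i+\log S_j$. A matrix of this form will be called *additive*. If $C$ is additive, $C\cdot X$ depends only on the margins of $X$.

At most one matrix $\hat rA\hat s$ with $r,s>0$ has given positive row and column sums [2, Corollary 1]. If $A>0$ and the two sets of sums have the same total, there is one [15]. Hence a regular refinement generates exactly one table $X(w)$ for each positive $w$. It also determines $C=C(w)$, because

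$$c_{ij}=\sum_{p\in i,\,q\in j}\alpha_p\beta_q\log(b_{pq}/a_{pq}).$$

For fixed $w$, both are continuous in $A>0$. Indeed, let $A^h\to A$ and let $B$ be a limit point of the corresponding solutions. Then $B$ satisfies (3). The matrix $(b_{pq}/a_{pq})$ is nonnegative, has rank one and has no zero row or column, so it is positive. Thus $B$ is the solution for $A$.

Finally, a constant mix does remove first-order bias. Suppose the numbers $h_{pq}=a_{pq}/(\alpha_p\beta_q)$ are positive and vary by a factor of at most $e^\delta$ within each block $(i,j)$. By (3), so do $r$ and $s$ within each sector. With bars denoting means over a block under the weights $\alpha_p\beta_q$, we have $x_{ij}=\overline{rsh}$. A positive variable that varies by a factor of at most $e^\delta$ has coefficient of variation at most $\sinh(\delta/2)$. Schwarz's inequality, applied to the covariance of $rs$ and $h$, therefore gives

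$$\left|\frac{x_{ij}}{\bar r_i\,\bar h_{ij}\,\bar s_j}-1\right|\le\sinh\delta\,\sinh(\delta/2),$$

where $(\bar h_{ij})$ is the aggregate of $A$. The error is of order $\delta^2$.

## 3. NECESSARY CONDITIONS

The first restriction involves the mean multipliers.

THEOREM 1. *If a refinement explains the triples $(X^t,R^t,S^t)$, $t=1,\dots,T$, where the tables are positive, then for all $t\ne\tau$*

$$D(X^t,X^\tau)\le\sum_iu_i^t\log\frac{R_i^t}{R_i^\tau}+\sum_jv_j^t\log\frac{S_j^t}{S_j^\tau}. \tag{5}$$

PROOF. Wherever $a_{pq}>0$ we have $b^t_{pq}/b^\tau_{pq}=(r_p^t/r_p^\tau)(s_q^t/s_q^\tau)$. By (3) and (4), the right side of (5) is therefore $D(B^t,B^\tau)$. The left side results from it by merging cells.

The second involves the number of subsectors. For tables $X,X'$ with margins $(u,v)$, $(u',v')$, put

$$\eta=\tfrac12|u'-u|+\tfrac12|v'-v|.$$

THEOREM 2. *Let a refinement explain $X$ and $X'$. If it divides row $i$ into $m_i$ subsectors and column $j$ into $n_j$, then*

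$$|x'_{ij}-x_{ij}|\le\min(m_i,n_j)\,\eta. \tag{6}$$

PROOF. Write $B'=\hat rB\hat s$ and $\Delta=B'-B$. As in Bacharach's uniqueness proof, we order the multipliers. Fix a row $p_0$ and let

$$I=\{p\mid r_p\ge r_{p_0}\},\qquad J=\{q\mid r_{p_0}s_q\le1\}.$$

Then $\Delta\ge0$ on $I\times J^c$ and $\Delta\le0$ on $I^c\times J$. Hence the sum of $\Delta$ over $I\times J^c$ is at most its sum over the rows $I$ less its sum over the columns $J$. By (3) this difference is at most

$$\sum_i\max(u_i'-u_i,0)+\sum_j\max(v_j-v_j',0)=\eta.$$

All positive elements of row $p_0$ of $\Delta$ lie in $I\times J^c$, so they total at most $\eta$. Summing over $p_0\in i$ gives $x'_{ij}-x_{ij}\le m_i\eta$. Interchanging the dates, and rows with columns, gives (6).

In particular, if only the rows or only the columns are subdivided, no cell can change by more than $\eta$.

## 4. CONSTRUCTION OF REFINEMENTS

We now prove converses. The ordinary biproportional estimate minimizes $\sum x_{ij}\log x_{ij}$ plus a linear function of $X$, among tables with the given margins. The Lemma shows that aggregation can, to any accuracy, replace this linear function by a convex one. For Theorem 3 we build the convex function from the data, and remove the remaining error by a fixed point argument. For Theorem 4 we give it a sharp minimum along the prescribed rule. Theorem 5 is a separate and much smaller construction for two dates.

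The idea of the Lemma is to give each subsector a position in a large box of integer matrices. A sale from sector $i$ at position $z$ to sector $j$ at position $z'$ receives the label $y=E_{ij}+z-z'$. The constant mix forces sellers and buyers to have the same mean position, so *the mean label is the aggregate table*. A convex charge $g(y)$ on the separate cells thus amounts to a charge of at least $g(X)$ on the table. The work lies in showing that in a large box it amounts to little more.

Let $\mathcal H$ be a nonempty set of $m\times n$ matrices with elements in $[-L,L]$. For any matrix $Y$ and any table $X$, put

$$g(Y)=\sup_{H\in\mathcal H}H\cdot Y,\qquad G(X)=\sum x_{ij}\log x_{ij}+g(X). \tag{7}$$

LEMMA. *For every $\varepsilon>0$ there is a regular refinement such that, for all positive margins $w$,*

$$C(w)\cdot X(w)\ge G(X(w))-\varepsilon, \tag{8}$$

$$C(w)\cdot X\le G(X)+\varepsilon\quad\text{for every table }X. \tag{9}$$

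*Its subsectors depend only on $m,n,L,\varepsilon$. When these are fixed, each element of $A$ is a continuous function of the value of $g$ at a fixed point.*

PROOF. Let $\Lambda$ be the set of integer $m\times n$ matrices. The series $\sum_{y\in\Lambda}\exp(-M\sqrt{|y|})$ converges for $M>0$ and tends to one as $M\to\infty$. Choose $M$ so that its sum is at most $e^\varepsilon$. Put

$$f(y)=g(y)+M\sqrt{|y|},\qquad K=L+M.$$

Then $f(0)=0$ and

$$|f(y)-f(y')|\le K|y-y'|\qquad(y,y'\in\Lambda). \tag{10}$$

Let $Z$ consist of the $k=N^{mn}$ members of $\Lambda$ with elements between $1$ and $N$, where $N$ will be chosen last. The subsectors are the pairs $(i,z)$ and $(j,z')$ with $z,z'\in Z$, each with share $1/k$. Define

$$a_{(i,z),(j,z')}=k^{-1}\exp\{-f(E_{ij}+z-z')\}.$$

Fix $w$, and write $X^*=X(w)$ and $C=C(w)$. The solution of (3) has the form

$$k\,b_{(i,z),(j,z')}=\exp\{\rho_i(z)+\sigma_j(z')-f(E_{ij}+z-z')\}. \tag{11}$$

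If "av" denotes the average over $z\in Z$, then $c_{ij}=\operatorname{av}\rho_i(z)+\operatorname{av}\sigma_j(z)$.

*Proof of (8).* Regard $B$ as the probability law of $(i,z,j,z')$, and let $y=E_{ij}+z-z'$. By (3), $z$ is uniform given $i$, and $z'$ is uniform given $j$. Hence

$$\mathbb E_B\,y=X^*,\qquad\mathbb E_B[\rho_i(z)+\sigma_j(z')]=C\cdot X^*.$$

The array with elements $k^{-1}x^*_{ij}\exp(-M\sqrt{|y|})$ has total at most $e^\varepsilon$. Comparing $B$ with it by (1), we obtain

$$C\cdot X^*\ge\sum x^*_{ij}\log x^*_{ij}+\mathbb E_B\,g(y)-\varepsilon. \tag{12}$$

Since $g$ is convex, $\mathbb E_B\,g(y)\ge g(X^*)$, and (8) follows.

*Proof of (9).* We first show that a translation changes the average of $\sigma_j$ by a nearly linear amount, the same for every $j$. The column constraints say that

$$\sigma_j(z')-\log v_j=-\log\sum_i\sum_{z\in Z}\exp\{\rho_i(z)-f(E_{ij}+z-z')\}.$$

Use this formula to define $\sigma_j$ on all of $\Lambda$. By (10),

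$$|\sigma_j(z')-\sigma_j(z'')|\le K|z'-z''|,\qquad|\sigma_j-\sigma_1-\log(v_j/v_1)|\le2K. \tag{13}$$

Translation by $d\in\Lambda$ moves at most a fraction $|d|/N$ of $Z$ out of $Z$. So for any bounded function $\varphi$ on $\Lambda$,

$$\bigl|\operatorname{av}[\varphi(z+d)-\varphi(z)]\bigr|\le2|d|\sup|\varphi|/N.$$

Put $h_j(d)=\operatorname{av}[\sigma_j(z+d)-\sigma_j(z)]$. Take for $\varphi$ first $\sigma_j-\sigma_1-\log(v_j/v_1)$, and then $\sigma_1(\cdot+E_{ij})-\sigma_1$. By (13),

$$|h_j(d)-h_1(d)|\le4K|d|/N,$$

$$|h_1(d+E_{ij})-h_1(d)-h_1(E_{ij})|\le2K|d|/N.$$

Let $W$ be the matrix with elements $h_1(E_{ij})$. Summing the second inequality along a shortest lattice path from $0$ to $d$, and adding the first, gives

$$|h_j(d)-W\cdot d|\le6K|d|^2/N. \tag{14}$$

Now let $X$ be any table. Choose an integer $l\ge1$ with $(L\sqrt{mn}+M)/\sqrt l\le\varepsilon/2$. Let $y^\circ$ be the matrix of counts in $l$ independent draws of a cell with probabilities $X$. Let $y$ equal $y^\circ$ with probability $1/l$, and zero otherwise. Then $\mathbb Ey=X$. Also

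$$\mathbb E|y^\circ/l-X|\le\sum\sqrt{x_{ij}/l}\le\sqrt{mn/l},$$

so that, $g$ being positively homogeneous,

$$\mathbb Ef(y)=\mathbb Eg(y^\circ/l)+M/\sqrt l\le g(X)+\varepsilon/2. \tag{15}$$

Draw $(i,j)$ independently with probabilities $X$, and put $d=E_{ij}-y$. Then $\mathbb Ed=0$ and $|d|\le l+1$. By (14),

$$|\mathbb Eh_j(d)|\le6K(l+1)^2/N. \tag{16}$$

For $z\in Z$ define

$$\Psi(z)=\mathbb E[\rho_i(z)+\sigma_j(z+d)-f(y)]-\sum x_{ij}\log x_{ij}.$$

*Case (i).* All elements of $z$ lie between $l+1$ and $N-l$, so that $z+d$ always lies in $Z$. By (11) the expression in brackets is the logarithm of $k\,b_{(i,z),(j,z+d)}$. Distinct values of $(i,j,y)$ give distinct cells in the rows $(1,z),\dots,(m,z)$, and these rows of $kB$ have total one. Let $\pi$ be the law of $(i,j,y)$. By (1), the expectation of the bracket is at most $\sum\pi\log\pi$. Since $\pi(i,j,y)\le x_{ij}$, we conclude that $\Psi(z)\le0$.

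*Case (ii).* The remaining points form a fraction at most $2lmn/N$ of $Z$. No element of $kB$ exceeds one, so $\rho_i(z)+\sigma_j(z)\le f(E_{ij})\le K$. By (10) and (13), $\Psi(z)\le2K(l+1)+\log mn$.

On the other hand,

$$\operatorname{av}\Psi=C\cdot X+\mathbb Eh_j(d)-\mathbb Ef(y)-\sum x_{ij}\log x_{ij}.$$

The two cases, with (15) and (16), give

$$C\cdot X\le G(X)+\frac\varepsilon2+\frac{6K(l+1)^2+2lmn\{2K(l+1)+\log mn\}}N.$$

The numerator depends only on $m,n,L,\varepsilon$. Choosing $N$ large proves (9), and with it the Lemma.

We can now prove the converse of Theorem 1.

THEOREM 3. *Let $X^1,\dots,X^T$ be positive tables and $R^t,S^t$ positive vectors. If (5) holds strictly for all $t\ne\tau$, then a regular refinement explains the triples $(X^t,R^t,S^t)$ exactly.*

PROOF. We let the data vary while their margins $w^t$ stay fixed. Consider the finite-dimensional affine space of lists $P=(X^t,C^t)_{t\le T}$ in which $X^t$ has margins $w^t$ and $C^t$ is additive. Let $P_0$ be the given list. The strict form of (5) reads

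$$D(X^t,X^\tau)+C^\tau\cdot X^t<C^t\cdot X^t\qquad(t\ne\tau). \tag{17}$$

Choose a closed ball $\mathcal P$ about $P_0$, of radius $\delta>0$, and a number $\kappa>0$, such that (17) holds and all $x^t_{ij}\ge1/\kappa$ throughout $\mathcal P$.

For $P\in\mathcal P$, let $\mathcal H$ consist of the $T$ matrices $(c^t_{ij}-\log x^t_{ij})$. One bound $L$ serves for all $P$, and (7) becomes

$$G(X)=\max_\tau\{D(X,X^\tau)+C^\tau\cdot X\}.$$

By (17) and compactness there is $\lambda_0\in(0,1)$, independent of $P$, such that the maximum is attained at $\tau=t$ whenever

$$X=(1-\lambda)X^t+\lambda E_{ij},\qquad0\le\lambda\le\lambda_0.$$

For these tables (2) gives $D(X,X^t)\le\kappa\lambda^2$.

Apply the Lemma with some $\varepsilon\le\lambda_0^2$, and let $\Phi(P)$ be the list $(X(w^t),C(w^t))_{t\le T}$ that the refinement generates. It lies in the same affine space. By the last part of the Lemma and Section 2, $\Phi$ is continuous on $\mathcal P$.

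We show that $\Phi(P)$ is near $P$. Fix $t$ and put $\Delta=C(w^t)-C^t$. This matrix is additive, so $\Delta\cdot X(w^t)=\Delta\cdot X^t$. Inequalities (8) and (9) now give

$$\Delta\cdot X^t\ge D(X(w^t),X^t)-\varepsilon\ge-\varepsilon, \tag{18}$$

$$(1-\lambda)\,\Delta\cdot X^t+\lambda\Delta_{ij}\le\kappa\lambda^2+\varepsilon\qquad(0\le\lambda\le\lambda_0).$$

Taking $\lambda=0$ shows that $D(X(w^t),X^t)\le2\varepsilon$, whence $|X(w^t)-X^t|\le2\sqrt\varepsilon$ by (2). Taking $\lambda=\sqrt\varepsilon$ shows that $\Delta_{ij}\le(\kappa+2)\sqrt\varepsilon$ for all $i,j$. This bound and (18) give $\Delta_{ij}\ge-\kappa(\kappa+3)\sqrt\varepsilon$.

Thus for small enough $\varepsilon$ the point $\Phi(P)$ is within $\delta$ of $P$ throughout $\mathcal P$. The continuous map $P\mapsto P_0+(P-\Phi(P))$ then takes $\mathcal P$ into itself. By Brouwer's theorem it has a fixed point $P$, and there $\Phi(P)=P_0$. The refinement belonging to this $P$ is the one required.

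We pass from finitely many dates to rules of estimation. A *rule* on a set $\Omega$ of margins assigns to each $w\in\Omega$ a table $F(w)$ with margins $w$. Its tables may contain zeros.

THEOREM 4. *Let $F$ be a continuous rule on a nonempty compact set $\Omega$ of margins, and let $\varepsilon>0$. There is a regular refinement with $|X(w)-F(w)|\le\varepsilon$ for every positive $w\in\Omega$.*

PROOF. Let $\|\cdot\|$ be the Euclidean norm. Since $F$ is bounded and uniformly continuous, there is $\nu$ such that

$$|F(w)-F(w')|\le\varepsilon/2+\nu\|w-w'\|^2\qquad(w,w'\in\Omega).$$

Put $\lambda=2(2+\log mn)/\varepsilon$. For a table $X$ with margins $w$, define

$$g(X)=\lambda\max_{w'\in\Omega}\bigl\{|X-F(w')|+\nu\|w\|^2-\nu\|w-w'\|^2\bigr\}.$$

For each $w'$, the first term in braces is a maximum of affine functions of $X$, and the other two together are affine in $X$. On tables every affine function has the form $H\cdot X$. Hence $g$ has the form (7) with $\mathcal H$ bounded, and (7) extends it to all matrices.

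If $X$ has margins $w\in\Omega$, then

$$g(X)\ge\lambda\{|X-F(w)|+\nu\|w\|^2\},\qquad g(F(w))\le\lambda\{\varepsilon/2+\nu\|w\|^2\}.$$

For such tables, therefore,

$$g(X)\le g(F(w))+2+\log mn\quad\text{implies}\quad|X-F(w)|\le\varepsilon. \tag{19}$$

Apply the Lemma with $1$ in place of $\varepsilon$. As $C(w)$ is additive,

$$G(X(w))-1\le C(w)\cdot X(w)=C(w)\cdot F(w)\le G(F(w))+1. \tag{20}$$

Since $-\log mn\le G-g\le0$ on tables, $X(w)$ satisfies the hypothesis of (19). This proves the theorem.

The refinements of the Lemma are very large. For two dates there is an explicit one of the size that Theorem 2 suggests. Its matrix contains zeros, and its shares are not in general equal.

THEOREM 5. *Let $X,X'$ be positive tables with different margins. Put*

$$\gamma=\max_{i,j}\frac{|x'_{ij}-x_{ij}|}{x'_{ij}+x_{ij}},\qquad\mu=\frac12\min_{i,j}\min\left(\frac{x_{ij}}{u_iv_j},\frac{x'_{ij}}{u'_iv'_j}\right).$$

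*Then $X$ and $X'$ are explained by a refinement with at most $13\gamma/(\mu\eta)$ subsectors in each sector.*

PROOF. Transposing if necessary, assume $|v'-v|\ge\eta$. Let $k$ be the least integer not less than $10\gamma/(\mu\eta)$. Since $\mu\le\frac12$ and $\eta\le|X'-X|\le2\gamma$, we have $k+2\le13\gamma/(\mu\eta)$.

Put $\xi_{ij}=x_{ij}/u_i$ and $y_{ij}=\xi_{ij}-\mu v_j$, and likewise with primes. Then $y_{ij}\ge\xi_{ij}/2$ and $y'_{ij}\ge\xi'_{ij}/2$. Every row of $Y$ and of $Y'$ sums to $1-\mu$.

The relative difference $|a'-a|/(a'+a)$ of two positive numbers equals $\tanh(\frac12|\log(a'/a)|)$. It is at most $\gamma$ for corresponding margins. Since $\tanh$ is subadditive, it is at most $2\gamma$ for $\xi_{ij},\xi'_{ij}$. Hence

$$|y'_{ij}-y_{ij}|\le2\gamma(\xi'_{ij}+\xi_{ij})+\gamma\mu(v'_j+v_j)\le\tfrac52\gamma(\xi'_{ij}+\xi_{ij})\le5\gamma(y'_{ij}+y_{ij}).$$

Choose $\theta>1$ so that $(\theta-1)/(\theta+1)$ slightly exceeds the largest relative difference between $y_{ij}$ and $y'_{ij}$. Then

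$$\theta^{-1}<y'_{ij}/y_{ij}<\theta,\qquad\phi:=(1-\mu)\frac{\theta-1}{\theta+1}<5\gamma.$$

The matrices

$$Y^+=\frac{\theta Y'-Y}{\theta^2-1},\qquad Y^-=\frac{\theta(\theta Y-Y')}{\theta^2-1}$$

are positive, and they satisfy $Y=Y^++Y^-$ and $Y'=\theta Y^++\theta^{-1}Y^-$. Every row of $Y^+$ sums to $\phi/(\theta-1)$.

Since $0<\phi/k<\mu|v'-v|/2$, there are numbers $e_j$ strictly between $0$ and $\mu$ with

$$\sum_je_j(v_j-v'_j)=\phi/k. \tag{21}$$

Take row subsectors $(i,0),\dots,(i,k)$ and column subsectors $(j,0),\dots,(j,k+1)$. Define $B$ and $B'$ as follows, where $l=1,\dots,k$ and all other elements are zero.

| Row | Column | Element of $B$ | Element of $B'$ |
|---|---|---|---|
| $(i,0)$ | $(j,0)$ | $u_ie_jv_j$ | $u'_ie_jv'_j$ |
| $(i,l-1)$ | $(j,l)$ | $u_iy^+_{ij}/k$ | $\theta u'_iy^+_{ij}/k$ |
| $(i,l)$ | $(j,l)$ | $u_iy^-_{ij}/k$ | $\theta^{-1}u'_iy^-_{ij}/k$ |
| $(i,k)$ | $(j,k+1)$ | $u_i(\mu-e_j)v_j$ | $u'_i(\mu-e_j)v'_j$ |

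These matrices aggregate to $X$ and $X'$. Moreover $B'=\hat rB\hat s$, with $r_{(i,l)}=\theta^{-2l}u'_i/u_i$ for $0\le l\le k$ and

$$s_{(j,0)}=v'_j/v_j,\qquad s_{(j,l)}=\theta^{2l-1}\quad(1\le l\le k),\qquad s_{(j,k+1)}=\theta^{2k}v'_j/v_j.$$

It remains to check the mix. At both dates, column $(j,0)$ has share $e_j$ and column $(j,k+1)$ has share $\mu-e_j$. Each other column, and each row $(i,l)$ with $0<l<k$, has share $(1-\mu)/k$. The share of row $(i,0)$ changes by $\sum_je_j(v'_j-v_j)+\phi/k$, which is zero by (21). Row $(i,k)$ has the remaining share. Taking $A=B$ completes the proof.

## 5. SOME COROLLARIES

The first corollary answers the question with which we began.

COROLLARY 1. *A finite list of positive tables is explained by some refinement if and only if any two of them with the same margins are equal. The refinement may then be taken regular.*

PROOF. Necessity is the uniqueness noted in Section 2. For sufficiency, delete repetitions and take $R^t_i=(u^t_i)^\lambda$ and $S^t_j=(v^t_j)^\lambda$. The right side of (5) becomes $\lambda\{D(u^t,u^\tau)+D(v^t,v^\tau)\}$. This exceeds the left side for large $\lambda$, so Theorem 3 applies.

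The next concerns the column multipliers, which in input-output work carry the fabrication effects.

COROLLARY 2. *Let $X^1,\dots,X^T$ be positive tables with distinct row margins, and let $S^1,\dots,S^T$ be any positive vectors. Some regular refinement explains the tables with these as its mean column multipliers.*

PROOF. Take $R^t_i=(u^t_i)^\lambda$ with $\lambda$ large, and apply Theorem 3.

This holds even if the observed tables are exactly biproportional to one another. A perfect fit of the aggregate model thus leaves the ranking of the true mean column effects arbitrary, and no normalization of the fitted multipliers can recover it.

Theorems 2 and 5 together measure how much hidden detail an appeal to aggregation presupposes.

COROLLARY 3. *Let $X,X'$ be tables with different margins and with all elements at least $x_0>0$. Let $k^*$ be the least $k$ such that they are explained by a refinement with at most $k$ subsectors in each sector. Then*

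$$\frac{\max|x'_{ij}-x_{ij}|}{\eta}\le k^*\le\frac{13}{x_0^2}\cdot\frac{\max|x'_{ij}-x_{ij}|}{\eta}.$$

PROOF. Use (6) on the left. On the right use Theorem 5, with $\mu\ge x_0/2$ and $\gamma\le\max|x'_{ij}-x_{ij}|/(2x_0)$.

The continuity assumed in Theorem 4 cannot be dropped.

COROLLARY 4. *A rule on the set of all positive margins is a uniform limit of rules generated by regular refinements if and only if it is uniformly continuous.*

PROOF. The rule of a regular refinement is Lipschitz by Theorem 2, so a uniform limit of such rules is uniformly continuous. Conversely, a uniformly continuous rule extends continuously to the compact set of all margins, and Theorem 4 applies.

The approximation becomes exact if the definitions of Section 2 are read so as to allow countably many subsectors.

COROLLARY 5. *Let $F$ be a continuous rule with positive tables on a nonempty compact set $\Omega$ of margins. A single refinement with countably many subsectors generates $F(w)$ for every $w\in\Omega$.*

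PROOF. Let all elements of $F$ be at least $\varepsilon>0$ on $\Omega$, and put $F_1=F$. Given a continuous rule $F_l$, use Theorem 4 to find a regular refinement whose rule $X_l$ satisfies $|X_l-F_l|\le2^{-l}\varepsilon$. Put $F_{l+1}=2F_l-X_l$. This is continuous and has the right margins. It is also nonnegative, because $|F_{l+1}-F|\le(1-2^{-l})\varepsilon$, so the induction continues. Now

$$F=\sum_{l\le h}2^{-l}X_l+2^{-h}F_{h+1}$$

for every $h$, whence $F=\sum_l2^{-l}X_l$. Place the matrices of the refinements in diagonal blocks, and multiply the shares of the $l$-th by $2^{-l}$.

Finally, the construction applies to the linear transportation problem as well.

COROLLARY 6. *Let $F,\Omega,\varepsilon$ be as in Theorem 4. There are finitely many subsectors with equal shares, and fixed unit costs for the cells $(p,q)$, with the following property. For every positive $w\in\Omega$, every least-cost nonnegative matrix satisfying (3) aggregates to a table within $\varepsilon$ of $F(w)$.*

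PROOF. Use the subsectors and the function $g$ from the proof of Theorem 4, with costs $g(E_{ij}+z-z')$. By (12) and (20), the biproportional solution costs at most $g(F(w))+2+\log mn$. A least-cost matrix costs no more. Its mean label is its aggregate table $X$, so by convexity it costs at least $g(X)$. Now apply (19).

Stable matchings with transferable utility are optimal assignments [14]. If the surplus is a large constant less the cost, everyone is matched. Corollary 6 therefore says that, once separability is given up, stable matching between two populations of equal total size can approximate any continuous dependence of the matching table on the observed populations. This is so although the surplus, and the distribution of hidden types within each observed type, are the same in every market.
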